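\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Goodness-of-fit testing for a stationary size density:\\ an elementary proof of the adaptive separation rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoang, Nguyen, Pham Ngoc, Rivoirard and Tran test whether cells divide equally by applying a goodness-of-fit procedure to the stationary density of a size-structured PDE. The theorem of their paper, due to Fromont and Laurent, bounds the separation rate of this procedure over Besov bodies. It concerns bounded densities on the real line and statistics built on a bounded, compactly supported scaling function. Its original proof rests on a general exponential inequality for degenerate $U$-statistics, which in turn rests on Talagrand's inequality. We give a short self-contained proof from one exponential supermartingale and a union bound. The main point is that the degenerate part of the statistic is a martingale which controls its own conditional variance. We obtain the same rate for the same test and for all $n\geq 16$, over a slightly larger range of Besov radii.
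\end{abstract}

\noindent AMS2020: 62G10, 60G42.

\section{Introduction}

When a cell of size $x$ divides, its daughters receive the sizes $\theta x$ and $(1-\theta)x$, where $\theta$ has a distribution $\kappa$ on $[0,1]$. Unequal division has been linked to cellular aging, so one would like to know whether $\kappa=\delta_{1/2}$. If cells grow at unit speed and divide at a constant rate $B$, the size profile $v(t,x)$ of a large population solves
\begin{equation}\label{eq:pde}
\partial_t v(t,x)+\partial_x v(t,x)+B\,v(t,x)=2B\int_0^1 v\Big(t,\frac x\theta\Big)\frac{\kappa(d\theta)}{\theta}.
\end{equation}
\cite{HNPRT} study this mitosis model, and the related adder model, when the divisions are hidden and only an i.i.d.\ sample of size $n$ from the stationary density $N$ is available. They replace the hypothesis $\kappa=\delta_{1/2}$ by $H_0:N=N_0$, where $N_0$ is the stationary density under equal division, and they test $H_0$ with the procedure of \cite{FL}.

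The guarantee for this test is Theorem~1 of \cite{HNPRT}, the only theorem of that paper, which is quoted from Corollary~1 of \cite{FL}. In dimension one, and for $R$ in an explicit range, it states that bounded alternatives in a Besov body of smoothness $s$ and radius $R$ are detected once their $L^2$-distance to the bounded density $N_0$ exceeds a constant times
\begin{equation}\label{eq:rate}
r_n=R^{1/(4s+1)}\left(\frac{\sqrt{\log\log n}}{n}\right)^{2s/(4s+1)}.
\end{equation}
The aim of this note is to prove that theorem by elementary means.

In the statistical literature, the iterated logarithm was identified as the cost of not knowing $s$ by \cite{Spokoiny} for Gaussian white noise, and by \cite{Ingster} for testing uniformity. It is also what makes the theorem delicate. The procedure combines about $\log n$ statistics, so one needs their quantiles at a level of order $1/\log n$. Chebyshev's inequality would put $\log n$ in place of $\log\log n$ in \eqref{eq:rate}. To do better, a Gaussian tail bound is needed for a degenerate $U$-statistic, at resolutions almost as large as $n^2$. \cite{FL} deduce it from the inequality of \cite{HRB}, and point out that the one of \cite{GLZ} would also serve. Both are proved with Talagrand's inequality for empirical processes. For earlier inequalities of this kind, see \cite{BR} and \cite{Bretagnolle}. Recent work on neighbouring problems uses other statistics. \cite{CGL} prove sharper bounds for compactly supported kernels after splitting the sample, and \cite{Kim} tests uniformity against H\"older alternatives with small error probabilities by applying a discrete test to a histogram.

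Our proof uses none of these results. As in \cite{HRB}, we view the degenerate $U$-statistic $U_k$ of the first $k$ observations as a martingale in $k$. The conditional variance of its next increment is at most a constant times $\|W_k\|_2^2$, where $W_k=\xi_1+\dots+\xi_k$ is a sum of independent random functions. No concentration inequality is needed for this norm, because
\[
\|W_k\|_2^2=\sum_{i\le k}\|\xi_i\|_2^2+2U_k .
\]
The usual martingale bound therefore has $\max_k|U_k|$ on both sides, and we solve for it. The jumps are controlled by counting the observations in a short interval. The martingale bound is that of \cite{Freedman}, in a form close to \citet[Theorem~1]{BLLRS}. The idea of bounding a conditional variance by the martingale itself is known from the analysis of stochastic gradient descent, see \cite{HLPR}. The decomposition of the statistic, the Bonferroni step and the choice of the resolution follow \cite{FL}.

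In Section~\ref{sec:models}, we recall why the test on $\kappa$ can be carried out on $N$. Nothing later depends on that section. The procedure and the theorem are stated in Section~\ref{sec:procedure}, and the whole proof is given in Section~\ref{sec:proof}.

\section{Division models and reformulation of the test}\label{sec:models}

\subsection{The stationary densities}

The growth and division rates are known, and integrals in $\theta$ are taken over $(0,1]$. The stationary density associated with \eqref{eq:pde} satisfies
\begin{equation}\label{eq:mitosis}
N'(x)+2B\,N(x)=2B\int_0^1N\Big(\frac x\theta\Big)\frac{\kappa(d\theta)}{\theta},\qquad x>0.
\end{equation}
In the adder model, a cell is also described by the size $a$ gained since its birth. It grows at speed $g(x)$ and divides at rate $g(x)B(a)$. The stationary density $N(a,x)$ satisfies the boundary condition
\begin{equation}\label{eq:adder}
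g(x)N(0,x)=2\int_0^1\int_0^\infty g\Big(\frac x\theta\Big)B(a)N\Big(a,\frac x\theta\Big)\,da\,\frac{\kappa(d\theta)}{\theta},\qquad x>0.
\end{equation}

\subsection{Injectivity}

The next statement corresponds to Propositions~2 and~3 of \cite{HNPRT}. We follow their Fourier argument, for both models at once. An added step of analytic continuation makes it unnecessary to know that the transform one divides by has no zeros.

\begin{proposition}
Consider the model \eqref{eq:mitosis}, or the model \eqref{eq:adder} with $0<\iint g(x)B(a)N(a,x)\,da\,dx<\infty$. Then the stationary density $N$ determines $\kappa$.
\end{proposition}

\begin{proof}
Both equations read $Q(x)=\int H(x/\theta)\theta^{-1}\kappa(d\theta)$, where $Q$ and $H$ are determined by $N$, and $H\geq0$ has a finite positive integral. Indeed, take $H=N$ in \eqref{eq:mitosis} and $H(x)=g(x)\int B(a)N(a,x)\,da$ in \eqref{eq:adder}. By Fubini's theorem,
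\[
\int_0^\infty x^{it}Q(x)\,dx=\int_0^1\theta^{it}\kappa(d\theta)\ \int_0^\infty x^{it}H(x)\,dx,\qquad t\in\R,
\]
and the last factor is nonzero for $t$ near $0$. Suppose that $\kappa_1$ and $\kappa_2$ give the same $N$. The function $z\mapsto\int\theta^z(\kappa_1-\kappa_2)(d\theta)$ is holomorphic for $\operatorname{Re}z>0$, continuous for $\operatorname{Re}z\geq0$, and zero on a segment of the imaginary axis. By Schwarz reflection and the identity theorem, it vanishes identically. So $\kappa_1$ and $\kappa_2$ are probability measures on $[0,1]$ with the same moments, and they coincide.
\end{proof}

\section{The testing procedure and its separation rate}\label{sec:procedure}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with density $N$ on $\R$, and let $N_0$ be any given bounded density. Neither has to come from a division model. We test
\[
H_0:N=N_0\quad\text{vs.}\quad H_1:N\neq N_0.
\]

Fix a pair $(\varphi,\psi)$ of compactly supported orthonormal wavelets. That is, with $\varphi_{J,k}=2^{J/2}\varphi(2^J\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, the family $\{\varphi_{J,k},\psi_{j,k}:j\geq J,\ k\in\mathbb Z\}$ is an orthonormal basis of $L^2(\R)$ for every $J\geq0$. The scaling function $\varphi$ is bounded, as it is for the Haar and Daubechies wavelets. This convention is tacit in the earlier statements of the theorem, whose proof applies an inequality for bounded kernels. As in \cite{FL}, constants may depend on $\varphi$.

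For $D=2^J$, let $S_D$ be the closed span of $(\varphi_{J,k})_{k\in\mathbb Z}$. The orthogonal projection on $S_D$ is
\[
\Pi_Df(y)=\int K_D(y,z)f(z)\,dz,\qquad\text{where}\quad K_D(y,z)=\sum_{k\in\mathbb Z}\varphi_{J,k}(y)\varphi_{J,k}(z).
\]
At resolution $D$, the squared distance $\|N-N_0\|_2^2$ is estimated by
\begin{equation}\label{eq:T}
\hat T_D=\frac1{n(n-1)}\sum_{i\neq j}K_D(Z_i,Z_j)-\frac2n\sum_{i=1}^nN_0(Z_i)+\|N_0\|_2^2 .
\end{equation}
From now on $n\geq16$, and we set
\[
\ell=\log\log n>1,\qquad \cD=\big\{2^J:\ 0\leq J\leq\log_2(n^2/\ell^3)\big\}.
\]
Let $t_D(u)=\inf\{t:\Prb_{N_0}(\hat T_D>t)\leq u\}$ be the $(1-u)$-quantile of $\hat T_D$ under $H_0$. For $\alpha\in(0,1)$, define
\[
u_\alpha=\sup\Big\{u\in(0,1):\ \Prb_{N_0}\Big(\max_{D\in\cD}\big(\hat T_D-t_D(u)\big)>0\Big)\leq\alpha\Big\},
\qquad
T_\alpha=\max_{D\in\cD}\big(\hat T_D-t_D(u_\alpha)\big).
\]
The test rejects $H_0$ when $T_\alpha>0$.

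The class of alternatives $\mathcal B_s(R,M)$ consists of the densities $N$ such that
\[
\|N\|_\infty\leq M\qquad\text{and}\qquad\sum_{k\in\mathbb Z}\langle N,\psi_{j,k}\rangle^2\leq R^22^{-2js}\quad\text{for all }j\geq0 .
\]
For $\beta\in(0,1)$, the uniform separation rate of the test is
\[
\rho_n=\inf\big\{\rho>0:\ \Prb_N(T_\alpha>0)\geq1-\beta\ \text{ for all }N\in\mathcal B_s(R,M)\text{ with }\|N-N_0\|_2\geq\rho\big\}.
\]

\begin{theorem}[after \citealp{FL}]\label{thm:main}
In the above setting, let $\alpha,\beta\in(0,1)$, $s>0$ and $M>0$. There is a constant $C=C(s,\alpha,\beta,M,\|N_0\|_\infty)$ such that, whenever $n\geq16$ and
\begin{equation}\label{eq:range}
\frac{(\log\log n)^{s+1/2}}{\sqrt n}\leq R\leq\frac{n^{2s}}{(\log\log n)^{3s+1/2}},
\end{equation}
we have
\[
\rho_n\leq C\,R^{1/(4s+1)}\left(\frac{\sqrt{\log\log n}}{n}\right)^{2s/(4s+1)}.
\]
\end{theorem}

Let us comment on this statement. In \cite{HNPRT} and \cite{FL}, the left-hand side of \eqref{eq:range} carries the extra factor $(\log n)^{2s+1/2}$. Theorem~\ref{thm:main} therefore contains Theorem~1 of \cite{HNPRT}. The densities need not have compact support, and no smoothness is required of $N_0$. The statement concerns the wavelet statistics attached to the Besov body. We make no claim about the trigonometric variant also treated by \cite{FL}, or about the Laguerre basis used in some simulations of \cite{HNPRT}.

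\section{Proof of the separation rate}\label{sec:proof}

We prove one deviation inequality for $\hat T_D$, and then apply it under $H_0$ and under $H_1$.

\subsection{A martingale inequality}

The following lemma is the standard argument of \cite{Freedman}.

\begin{lemma}\label{lem:mart}
Assume that $\|N\|_\infty\leq M$. Let $F_1,\dots,F_n$ be random functions in $L^2(\R)$, with $F_j(y)$ a measurable function of $(Z_1,\dots,Z_{j-1},y)$, and let $b,x>0$. Outside an event of probability at most $2e^{-x}$, the condition $\max_j\|F_j\|_\infty\leq b$ implies
\[
\max_{k\leq n}\Big|\sum_{j=1}^k\big(F_j(Z_j)-\langle F_j,N\rangle\big)\Big|\leq\frac Mb\sum_{j=1}^n\|F_j\|_2^2+bx .
\]
\end{lemma}

\begin{proof}
Replacing $F_j$ by $0$ whenever $\|F_j\|_\infty>b$, we may assume that the condition always holds. Since $e^u\leq1+u+u^2$ for $|u|\leq1$,
\[
\E\big[e^{F_j(Z_j)/b}\,\big|\,Z_1,\dots,Z_{j-1}\big]\leq1+a_j\leq e^{a_j},
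\qquad\text{where}\quad a_j=\frac{\langle F_j,N\rangle}{b}+\frac{M\|F_j\|_2^2}{b^2}.
\]
Hence $\exp\sum_{j\leq k}(F_j(Z_j)/b-a_j)$ is a positive supermartingale started at $1$. By Markov's inequality for this process stopped when it first exceeds $e^x$, it does so with probability at most $e^{-x}$. The same argument applies to $-F_j$.
\end{proof}

\subsection{Deviations of the statistic at one resolution}

If $\varphi$ is supported in $[-L,L]$, the sum defining $K_D(y,z)$ has at most $2L+1$ nonzero terms, and none when $|y-z|>2L/D$. So, with $A=(2L+1)\max(1,\|\varphi\|_\infty^2)\geq1$,
\begin{equation}\label{eq:local}
|K_D(y,z)|\leq AD\,\mathbf 1_{\{|y-z|\leq A/D\}} .
\end{equation}

\begin{proposition}\label{prop:dev}
Assume that $N$ and $N_0$ are both bounded by $M$. Let $c\geq\max(1,8e^3AM)$, and let $D\in\cD$ satisfy $D\geq\ell/2$. Put $\Delta=\|N-N_0\|_2$ and $\delta=\|N-\Pi_DN\|_2$. Then, with $\Prb_N$-probability at least $1-5e^{-c\ell}$,
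\[
\big|\hat T_D-(\Delta^2-\delta^2)\big|\leq\frac{\Delta^2+\delta^2}{2}+C_1\frac{\sqrt{D\ell}}{n},
\]
where $C_1=32A^2Mc+16M+64Ac^2$.
\end{proposition}

\begin{proof}
Write $K=K_D$ and $\Pi=\Pi_D$. By orthonormality,
\begin{equation}\label{eq:reprod}
\langle K(y,\cdot),K(z,\cdot)\rangle=K(y,z),\qquad\langle K(y,\cdot),\Pi N\rangle=\Pi N(y).
\end{equation}
For $1\leq i\leq n$ and $0\leq k\leq n$, define
\[
\xi_i=K(Z_i,\cdot)-\Pi N,\qquad W_k=\sum_{i\leq k}\xi_i,\qquad U_k=\sum_{i<j\leq k}\langle\xi_i,\xi_j\rangle .
\]
By \eqref{eq:local}, we have $\|\Pi N\|_\infty\leq2A^2M$. Moreover, $\|K(y,\cdot)\|_2^2=K(y,y)$ and $\|\Pi N\|_2^2=\E K(Z_1,Z_2)$ are both at most $AD$, so $\|\xi_i\|_2^2\leq4AD$.

From \eqref{eq:reprod}, $K(Z_i,Z_j)=\langle\xi_i,\xi_j\rangle+\Pi N(Z_i)+\Pi N(Z_j)-\|\Pi N\|_2^2$. We insert this in \eqref{eq:T} and note that $\|\Pi N\|_2^2-2\langle N,N_0\rangle+\|N_0\|_2^2=\Delta^2-\delta^2$. With $G=\Pi N-N_0$, this gives Hoeffding's decomposition
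\begin{equation}\label{eq:hoeffding}
\hat T_D-(\Delta^2-\delta^2)=\frac2n\sum_{j=1}^n\big(G(Z_j)-\langle G,N\rangle\big)+\frac{2U_n}{n(n-1)} .
\end{equation}

\medskip\noindent\textbf{Step 1: the linear term.}
We have $\|G\|_\infty\leq3A^2M$ and $\|G\|_2^2\leq2(\Delta^2+\delta^2)$. Apply Lemma~\ref{lem:mart} with $F_j=G$, $b=8A^2M$ and $x=c\ell$. Outside an event of probability at most $2e^{-c\ell}$, the absolute value of the first term on the right of \eqref{eq:hoeffding} is at most
\begin{equation}\label{eq:linear}
\frac{\|G\|_2^2}{4}+\frac{16A^2Mc\,\ell}{n}\leq\frac{\Delta^2+\delta^2}{2}+32A^2Mc\,\frac{\sqrt{D\ell}}{n},
\end{equation}
where we used $\ell\leq2D$.

\medskip\noindent\textbf{Step 2: no short interval is crowded.}
Set $q=n/\sqrt{D\ell}$ and $m=\lceil cq\rceil+2$. Since $\ell/2\leq D\leq n^2/\ell^3$,
\begin{equation}\label{eq:q}
q\geq\ell,\qquad n/D\leq2q,\qquad cq+2\leq m\leq4cq .
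\end{equation}
Let $\mathcal E$ be the event that some interval of length $2A/D$ contains at least $m$ observations. For a given set of $m$ observations to lie in such an interval, the last $m-1$ must fall within $2A/D$ of the first. This has probability at most $p^{m-1}$, where $p=4AM/D$. Using $\binom nm\leq(en/m)^m$, then \eqref{eq:q} and the condition on $c$, we get
\[
\Prb_N(\mathcal E)\leq\binom nmp^{m-1}
\leq\frac{e^2n^2p}{m^2}\Big(\frac{enp}{m}\Big)^{m-2}
\leq\frac{4e^2AM\ell}{c^2}\Big(\frac{8eAM}{c}\Big)^{m-2}
\leq\ell e^{-2c\ell}\leq e^{-c\ell}.
\]
From \eqref{eq:q} we also have $Dm\geq cn/2\geq4AMn$. So, outside $\mathcal E$, inequality \eqref{eq:local} gives for every $k\leq n$
\begin{equation}\label{eq:sup}
\|W_k\|_\infty\leq ADm+2A^2Mn\leq2ADm .
\end{equation}

\medskip\noindent\textbf{Step 3: the quadratic term bounds itself.}
Let $U^*=\max_{k\leq n}|U_k|$, which is finite. By \eqref{eq:reprod} and since $W_{j-1}\in S_D$,
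\[
U_k=\sum_{j=1}^k\langle W_{j-1},\xi_j\rangle=\sum_{j=1}^k\big(W_{j-1}(Z_j)-\langle W_{j-1},N\rangle\big).
\]
On the other hand, expanding the square gives
\begin{equation}\label{eq:self}
\|W_k\|_2^2=\sum_{i\leq k}\|\xi_i\|_2^2+2U_k\leq4ADn+2U^* .
\end{equation}
Apply Lemma~\ref{lem:mart} with $F_j=W_{j-1}$, $x=c\ell$ and $b=2ADm$, and note that $b\geq4Mn$. By \eqref{eq:sup} and \eqref{eq:self}, outside $\mathcal E$ and a further event of probability at most $2e^{-c\ell}$,
\[
U^*\leq\frac{Mn}{b}\,(4ADn+2U^*)+bc\ell\leq\frac{2Mn^2}{m}+\frac{U^*}{2}+2AcDm\ell .
\]
We move $U^*/2$ to the left. Since $q\leq m\leq4cq$ and $n^2/q=Dq\ell=n\sqrt{D\ell}$, we obtain $U^*\leq(4M+16Ac^2)\,n\sqrt{D\ell}$. Therefore
\begin{equation}\label{eq:quad}
\frac{2|U_n|}{n(n-1)}\leq\frac{4U^*}{n^2}\leq(16M+64Ac^2)\frac{\sqrt{D\ell}}{n}.
\end{equation}
The proposition follows from \eqref{eq:hoeffding}, \eqref{eq:linear} and \eqref{eq:quad}, as the excluded events have total probability at most $5e^{-c\ell}$.
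\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Increasing $M$ only enlarges the class of alternatives, so we replace $M$ by $\max(M,\|N_0\|_\infty)$. Take
\[
c=\max\Big(8e^3AM,\ 1+\log\frac{20}{\alpha\beta}\Big).
\]
Since $\ell>1$ and $|\cD|\leq1+2\log_2n\leq4\log n=4e^{\ell}$,
\begin{equation}\label{eq:fail}
5e^{-c\ell}\leq5e^{-(c-1)}e^{-\ell}\leq\frac{\alpha\beta}{|\cD|}.
\end{equation}

\medskip\noindent\textbf{Choice of the resolution.}
Let $D_*=(nR^2/\sqrt\ell\,)^{2/(4s+1)}$. With $r_n$ as in \eqref{eq:rate}, we have $R^2D_*^{-2s}=\sqrt{D_*\ell}/n=r_n^2$. Condition \eqref{eq:range} says exactly that $\ell\leq D_*\leq n^2/\ell^3$. Let $D=2^J$ be the power of two in $(D_*/2,D_*]$. Then $D\in\cD$ and $D\geq\ell/2$, so Proposition~\ref{prop:dev} applies. Moreover $\sqrt{D\ell}/n\leq r_n^2$, and every $N\in\mathcal B_s(R,M)$ satisfies
\[
\delta^2=\sum_{j\geq J}\sum_{k\in\mathbb Z}\langle N,\psi_{j,k}\rangle^2\leq\frac{R^2D^{-2s}}{1-4^{-s}}\leq C_2r_n^2,
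\qquad\text{where}\quad C_2=\frac{4^s}{1-4^{-s}} .
\]

\medskip\noindent\textbf{Under $H_0$.}
A union bound shows that $u_\alpha\geq\alpha/|\cD|$. For $N=N_0$ we have $\Delta=0$. Whatever the value of $\|N_0-\Pi_DN_0\|_2$, Proposition~\ref{prop:dev} and \eqref{eq:fail} then give $\Prb_{N_0}(\hat T_D>C_1r_n^2)\leq\alpha/|\cD|$. As $t_D$ is nonincreasing,
\[
t_D(u_\alpha)\leq t_D\big(\alpha/|\cD|\big)\leq C_1r_n^2 .
\]

\medskip\noindent\textbf{Under $H_1$.}
Let $C=(5C_1+3C_2)^{1/2}$, and let $N\in\mathcal B_s(R,M)$ satisfy $\Delta\geq Cr_n$. By Proposition~\ref{prop:dev} and \eqref{eq:fail}, with probability at least $1-\beta$,
\[
\hat T_D\geq\frac{\Delta^2-3\delta^2}{2}-C_1r_n^2\geq\frac32\,C_1r_n^2>t_D(u_\alpha),
\]
and the test rejects $H_0$. Hence $\rho_n\leq Cr_n$. \qed

\subsection{Conclusion}

The identity in \eqref{eq:self} takes the place of the empirical process bounds behind the original proof, and the count of Step~2 handles all resolutions from $\ell/2$ to $n^2/\ell^3$ without distinguishing cases. The calibration enters only through the inequality $u_\alpha\geq\alpha/|\cD|$. Theorem~\ref{thm:main} thus also holds for the plain Bonferroni test, with thresholds $t_D(\alpha/|\cD|)$.

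\end{document}
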